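# The Number of States of a Gaussian Interference Channel with Stochastic Data Arrival

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-user Gaussian interference channel with stochastic data arrival (GIC-SDA), each transmitter sends a burst as soon as its Bernoulli source has supplied enough bits for a codeword. The state of the channel is the order in which the bursts start and end. Moshksar's outage probability and rate region range over $\binom{2N_1+2N_2}{2N_2}$ states, where $N_1,N_2$ are the numbers of bursts. This paper asks how many of these states the channel actually uses.

If the codeword length tends to infinity first, the number of states that occur for some choice of the parameters is asymptotic to $\frac{35}{9\pi^2}N_1^3N_2^3$ as both $N_1$ and $N_2$ grow.

If the codeword length, of order $n$, is fixed and the sources never turn off, the number of typical states grows exponentially, at $h$ bits per burst. With the other parameters fixed, we prove that $h=\sigma^{2/3}(\mathsf H+o(1))$ as $n\to\infty$. Here $\sigma^2=\Theta(1/n)$ is the timing variance per burst, and $\mathsf H$ is a universal continuous function of a marked planar lattice that moves with $n$. The order of $h$ is $n^{-1/2}$ exactly when the ratio of the two burst periods is rational, and $n^{-1/3}$ exactly when it is badly approximable. For almost every ratio, $h=n^{-1/3+o(1)}$ and $n^{1/3}h$ has no limit.

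## I. Introduction

### A. Summary of prior art

The GIC-SDA was introduced by Moshksar [1]. Its receivers learn where the bursts of both users lie, so it becomes an interference channel with a state known at the receivers. Reference [1] counts the states as all shuffles of the $2N_1$ burst endpoints of one user with the $2N_2$ endpoints of the other. It writes the outage probability as a sum, and the rate region as a union, over these shuffles. A later paper [2] bounds the outage level for equal arrival rates. Both papers let the codeword length grow first, which removes the randomness of the burst times. To our knowledge, neither the number of states that can occur nor their entropy has been determined.

If bursts are shrunk to points, the counting problem becomes that of cutting an $N_1\times N_2$ grid by one line. Koplowitz, Lindenbaum and Bruckstein [3] treat square grids, and Haukkanen and Merikoski [4] treat rectangles. There are asymptotically $\frac6{\pi^2}N_1^2N_2^2$ threshold functions on the grid. Zamaraeva and Žunić [5] count intersections of two half-planes. Bursts of positive length lead instead to four parallel lines whose intercepts obey one linear relation.

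At finite codeword length the state is a hidden Markov process. Small-noise expansions of entropy rates are known for finite hidden chains, for example from Han and Marcus [6]. The entropy of randomly perturbed maps is studied by Ostruszka et al. [7]. The closest model is the oscillator-based random number generator, in which one jittered clock samples another. Baudet et al. [8] approximate its entropy when the jitter per sample is large, and Lubicz and Fischer [9] give algorithms that bound it. These works do not give the small-jitter asymptotics needed here.

Several of our tools are borrowed. We use Zaslavsky's region count [10], Dudley's chaining idea [11], and Birch's method of bounding an entropy rate between two conditional block entropies [12]. The passage from a circle rotation to a planar lattice follows Marklof [13].

### B. Contributions

We count the states in both orders of limits.

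1. *Long codewords first.* Only $(\frac{35}{9\pi^2}+o(1))N_1^3N_2^3$ states are realizable as $\min\{N_1,N_2\}\to\infty$ (Proposition 1).

2. *Many bursts first.* For sources that stay on, $N$ bursts have $2^{Nh+o(N)}$ typical states (Proposition 2). We determine $h$ within constant factors, uniformly over period ratios in compact subsets of $(0,\infty)$ (Proposition 3). We then determine $\sigma^{-2/3}h$ up to an additive $o(1)$ as the timing variance $\sigma^2$ tends to zero (Proposition 4). It equals the entropy rate of a Brownian path, observed only through the side on which it passes each point of four translates of a lattice.

Propositions 3 and 4 hold for all pairs of renewal processes that satisfy the Assumption in Section II.C. The results concern the state space. They do not enlarge the rate region of [1].

### C. Notation

Logarithms have base 2, and $H$ denotes entropy. The fractional part of $x$ is $\{x\}$, and its distance to the nearest integer is $\|x\|$. A number $\omega$ is *badly approximable* if $\inf_{q\ge1}q\|q\omega\|>0$. The positive constants $C$ and $c_0$ may change from line to line. They depend only on the constant $K$ of Section II.C. We write $f\asymp g$ for $c_0g\le f\le Cg$. Constants in $\Theta(\cdot)$ may depend on all fixed parameters.

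## II. System Model

### A. Data arrival

In each time slot, a packet reaches Tx $i$ with probability $q_i\in(0,1)$, independently across slots and users. Whenever $\kappa_i$ new packets have accumulated, Tx $i$ sends a burst of $n_i$ slots. Here
$$\kappa_i=n\mu_iq_i+O(1),\qquad n_i=n\theta_i+o(n),\qquad 0<\theta_i<\mu_i .$$
The $j$th burst occupies $(\tau_i^{(j)},\tau_i^{(j)}+n_i]$, where
$$\tau_i^{(j)}=\lfloor n\nu_i\rfloor+\xi_{i,1}+\dots+\xi_{i,j}\tag{1}$$
and the $\xi_{i,j}$ are independent negative binomial $\mathrm{NB}(\kappa_i,q_i)$ variables. As in [1], we use (1) even when $\xi_{i,j}<n_i$, an event whose probability is exponentially small in $n$. The channel gains and the noise do not affect the state.

### B. The state

For $c\in\{0,-n_1,n_2,n_2-n_1\}$, let
$$Z_k^c=\#\{j\ge1:\ \tau_1^{(j)}\le\tau_2^{(k)}+c\}.\tag{2}$$
These four numbers count the bursts of Tx 1 that have started, and those that have ended, by each endpoint of the $k$th burst of Tx 2. The *state* is the array $(Z_k^c)$. When the bursts of Tx 1 are disjoint, it is equivalent to the state of [1], which lists the pairs
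$$u_k=1+Z_k^0+Z_k^{-n_1},\qquad v_k=1+Z_k^{n_2}+Z_k^{n_2-n_1}.$$

### C. The stationary model

Take $\mathbb E\xi_{1,1}$ as the unit of time. Let $a$ and $b$ denote $\xi_{1,1}$ and $\xi_{2,1}$ in this unit, and let $c_1=0,c_2,c_3,c_4$ be the four shifts in (2). Define
$$\omega=\mathbb Eb,\qquad \sigma^2=\omega\operatorname{Var}a+\operatorname{Var}b,\qquad \varepsilon=\sigma^{2/3}.$$
For the GIC-SDA,
$$\omega=\frac{\mu_2}{\mu_1}+O\Big(\frac1n\Big),\qquad \sigma^2\sim\frac{\mu_2}{n\mu_1^2}\Big(\frac{1-q_1}{q_1}+\frac{1-q_2}{q_2}\Big).\tag{3}$$

**Assumption.** We have $\mathbb Ea=1$, $b>0$ and $0<\sigma\le1$. For a constant $K\ge2$,
$$a\ge\tfrac1K,\quad \tfrac1K\le\omega\le K,\quad |c_i|\le K,\quad \operatorname{Var}b\ge\tfrac{\sigma^2}K,\quad \mathbb E(a-1)^4+\mathbb E(b-\omega)^4\le K\sigma^4 .$$

The GIC-SDA satisfies this with one $K$ for all large $n$. Indeed, $a\ge q_1$, and $\xi_{i,1}$ is a sum of $\kappa_i$ independent geometric variables.

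Let $U$, $(a_j)_{j\in\mathbb Z}$ and $(b_k)_{k\in\mathbb Z}$ be independent. The variable $U$ is uniform on $[0,1)$, and $a_0$ has the size-biased law of $a$. The other $a_j$ are copies of $a$, and the $b_k$ are copies of $b$. Put
$$A_0=-Ua_0,\quad A_{j+1}=A_j+a_j,\qquad B_0=0,\quad B_{k+1}=B_k+b_k .$$
The set $\{A_j\}$ is a stationary renewal process of intensity one. Let $\Phi$ be the piecewise linear function with $\Phi(A_j)=j$. For $c\in\{c_1,\dots,c_4\}$, set
$$X_k^c=\Phi(B_k+c),\qquad Z_k^c=\lfloor X_k^c\rfloor .$$
We omit the superscript when $c=0$, so that $X_0=U$ and $Z_0=0$.

The sequence $Y_k=(Z_k^c-Z_{k-1})_c$ is stationary. It has $H(Y_1)<\infty$, because $\Phi$ is $K$-Lipschitz. The state $S_N=(Z_k^c)_{1\le k\le N,\,c}$ is equivalent to $(Y_1,\dots,Y_N)$. We define the *state entropy* by
$$h=\lim_{N\to\infty}H(S_N)/N .$$

## III. The realizable states

Let Tx $i$ stop after $N_i$ bursts, and let $n\to\infty$. On the time axis divided by $n$, its $j$th burst converges to the interval $(j\mu_i+\nu_i,\ j\mu_i+\nu_i+\theta_i)$. Call a state *realizable* if these intervals produce it for some $\mu_i>\theta_i>0$ and some $\nu_1,\nu_2$, with no two endpoints equal. No other state can contribute to the outage probability or the rate region of [1].

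**Example.** Let $N_1=N_2=2$. One of the 70 states has the first burst of Tx 2 inside the first burst of Tx 1, and the second burst of Tx 1 inside the second burst of Tx 2. It requires $\theta_2<\theta_1<\theta_2$, so it is not realizable.

**Proposition 1.** *As $\min\{N_1,N_2\}\to\infty$, the number of realizable states is*
$$\Big(\frac{35}{9\pi^2}+o(1)\Big)N_1^3N_2^3 .$$

*Proof.* See Appendix A.

## IV. The typical states

Now fix $n$ and keep both sources on. Let $M_N(\zeta)$ be the least number of values of the state (2), restricted to $k\le N$, that carry probability at least $1-\zeta$.

**Proposition 2.** *For fixed $n,\nu_1,\nu_2$ and $0<\zeta<1$, we have $\frac1N\log M_N(\zeta)\to h$ as $N\to\infty$.*

*Proof.* See Appendix B.

Define
$$F(\omega,\sigma)=\min_{q\ge1}\Big\{\sigma\sqrt q+\|q\omega\|\log\Big(2+\frac{\sigma^{2/3}}{\|q\omega\|}\Big)\Big\},\tag{4}$$
where $q$ is an integer and the second term is zero if $\|q\omega\|=0$. Let $O_L(w)$ be the measure of the set of $u\in[0,1)$ such that $\|u+k\omega\|\le w$ for some integer $0\le k<L$. Put
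$$w_L=\sigma\sqrt L,\qquad \rho(L)=O_L(w_L).$$
Finally, let $S_N^\circ=(\lfloor U+c+k\omega\rfloor)_{1\le k\le N,\,c}$ be the state that exactly periodic bursts would produce.

**Proposition 3.** *Under the Assumption,*
$$h\asymp F(\omega,\sigma),\qquad\text{and}\qquad \mathbb P(S_N\ne S_N^\circ)\asymp\rho(N)\quad\text{for all }N\ge1 .$$

*Proof.* See Appendix C.

**Corollary 1.** *Fix $q_i,\mu_i,\theta_i$ in the GIC-SDA, put $\omega^*=\mu_2/\mu_1$, and let $n\to\infty$.*

1. *The order of $h$ is at least $n^{-1/2}$ and at most $n^{-1/3}$.*
2. *We have $h=\Theta(n^{-1/2})$ if and only if $\omega^*$ is rational.*
3. *We have $h=\Theta(n^{-1/3})$ if and only if $\omega^*$ is badly approximable.*
4. *For every other $\omega^*$, we have $0=\liminf n^{1/3}h<\limsup n^{1/3}h$.*
5. *For almost every $\omega^*$, we have $h=n^{-1/3+o(1)}$.*

*Proof.* See Appendix D.

**Remark.** The second part of Proposition 3 shows how long the periodic picture of Section III lasts in the stationary model. Since $\rho(N)\le2\sigma N^{3/2}$, the state equals $S_N^\circ$ with probability tending to one whenever $N=o(n^{1/3})$. This range is sharp for badly approximable $\omega^*$, because for $N\le n^{1/3}$ the points $k\omega$, $k<N$, are then separated modulo 1 by a constant times $1/N$. In the symmetric model of [1], $\omega=1$ and $\rho(N)=\min\{1,2\sigma\sqrt N\}$, so the range is $N=o(n)$.

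## V. The scaling limit of the state entropy

Let $\mathcal X$ be the space of tuples $\mathbf x=(\Lambda,z_1,\dots,z_4)$, where $\Lambda\subset\mathbb R^2$ is a lattice of covolume one, $z_i\in\mathbb R^2/\Lambda$ and $z_1=0$. A sequence in $\mathcal X$ converges if suitable bases and representatives converge.

Let $V$ be uniform on a fundamental domain of $\Lambda$, and let $W$ be an independent standard Brownian motion. Let $\Sigma_T$ be the finite set of pairs $(i,\lambda)$, $\lambda\in\Lambda$, for which the point $(t,x)=\lambda+z_i+V$ satisfies
$$0<t\le T,\qquad \min\{0,W(t)\}<x\le\max\{0,W(t)\}.$$
Given $V$, this set records the side on which $W$ passes every point up to time $T$. Define
$$E_T(\mathbf x)=H(\Sigma_T\mid V),\qquad g(\Lambda)=\min_{(t,x)\in\Lambda\setminus\{0\}}\Big\{\sqrt{|t|}+|x|\log\Big(2+\frac1{|x|}\Big)\Big\}.$$
To the channel we attach the point $\mathbf x_\sigma\in\mathcal X$ given by
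$$\Lambda_{\omega,\sigma}=\Big\{\Big(k\varepsilon,\frac{j-k\omega}{\varepsilon}\Big):\ j,k\in\mathbb Z\Big\},\qquad z_i=\Big(0,-\frac{c_i}\varepsilon\Big).$$
Dirichlet's theorem gives $q\le1/\varepsilon$ with $\|q\omega\|\le\varepsilon$. Hence, for $\varepsilon\le1/3$,
$$F(\omega,\sigma)=\varepsilon\,g(\Lambda_{\omega,\sigma})\le3\varepsilon.\tag{5}$$

**Proposition 4.** *The limit $\mathsf H(\mathbf x)=\lim_{T\to\infty}E_T(\mathbf x)/T$ exists and is continuous on $\mathcal X$. The ratio $\mathsf H(\mathbf x)/g(\Lambda)$ lies between two positive absolute constants. As $\sigma\to0$,*
$$h=\sigma^{2/3}\big(\mathsf H(\mathbf x_\sigma)+o(1)\big),\tag{6}$$
*uniformly over all models that satisfy the Assumption with a fixed $K$.*

*Proof.* See Appendix E.

**Remark.** The arrival statistics enter (6) only through $\omega$ and $\sigma$. For badly approximable $\omega^*$, the value $\mathsf H(\mathbf x_\sigma)$ stays bounded away from zero, so (6) determines $h$ up to a factor $1+o(1)$. Along sequences with $g(\Lambda_{\omega,\sigma})\to0$, and in particular for rational $\omega^*$, we determine only the order of $h$. We have no closed form for $\mathsf H$.

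## VI. Conclusion

The state space of the GIC-SDA is far smaller than the set of all shuffles. With infinitely long codewords its size is asymptotic to $\frac{35}{9\pi^2}N_1^3N_2^3$. With codewords of length of order $n$, random arrivals restore exponential growth, at a rate whose order lies between $n^{-1/2}$ and $n^{-1/3}$ bits per burst. The rational approximations of the period ratio decide where in this range the rate falls.

## Appendix A; Proof of Proposition 1

Scale time so that $\mu_1=1$. Write $\omega=\mu_2$ and $\alpha=\nu_2-\nu_1$. The parameters range over the open convex set
$$\mathcal D=\{(\omega,\alpha,\theta_1,\theta_2):\ 0<\theta_1<1,\ 0<\theta_2<\omega\}.$$
Put
$$(y_1,y_2,y_3,y_4)=(\alpha,\ \alpha-\theta_1,\ \alpha+\theta_2,\ \alpha-\theta_1+\theta_2).$$
Any three of these forms are independent, and $y_1+y_4=y_2+y_3$. The state records the side of each hyperplane
$$y_i=j-k\omega,\qquad 1\le i\le4,\quad 1\le j\le N_1,\quad 1\le k\le N_2,$$
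on which the parameters lie. So the realizable states correspond to the regions into which these hyperplanes cut $\mathcal D$.

A *flat* is a nonempty intersection of hyperplanes, the whole space included. Its *weight* is the absolute value of its Möbius function. We use three standard facts [10], [14].

- The number of regions in an open convex set is the total weight of the flats that meet the set.
- The weight of a flat of codimension $r$ is at most the number of $r$-sets of hyperplanes whose intersection is that flat.
- The total weight of the zero-dimensional flats is the absolute value of the constant term of the characteristic polynomial. It is therefore additive under deletion and restriction, and unchanged by coning.

**Flats of positive dimension.** Flats of codimension at most two contribute $O(N_1^2N_2^2)$. Suppose three hyperplanes meet at a point of $\mathcal D$. In the $(j,k)$-plane, the line $j-k\omega=\alpha$ then meets the three unit squares whose lower left corners are the corresponding grid points. After the grid is scaled to the unit square, the three points lie within $\sqrt2/\min\{N_1,N_2\}$ of a line. Collinear triples form a closed null set, so the proportion of such triples tends to zero. Hence flats of positive dimension contribute $o(N_1^3N_2^3)$.

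**The weight of a vertex.** At a point of $\mathcal D$, let $\mathcal I_i$ be the set of grid points with $j-k\omega=y_i$. Put $m_i=|\mathcal I_i|$ and $\bar m_i=\min\{m_i,1\}$.

If $\omega$ is irrational, then all $m_i\le1$. Moreover, points $\mathbf g_i\in\mathcal I_i$ must satisfy $\mathbf g_1+\mathbf g_4=\mathbf g_2+\mathbf g_3$, which makes their four hyperplanes dependent. So a vertex has $\omega=p/q$ with $p,q$ coprime. It also has at least three positive $m_i$. Therefore
$$q(y_1,y_2,y_3,y_4)=(e,\ e-s,\ e+t,\ e-s+t),\qquad 0<s<q,\quad 0<t<p,\tag{7}$$
with integers $e,s,t$.

Let $f$ count the quadruples $\mathbf g_i=(j_i,k_i)\in\mathcal I_i$ with $k_1+k_4=k_2+k_3$. Let $\mathrm e_3$ be the third elementary symmetric polynomial. We claim that the point (7) has weight
$$\mathrm e_3(m)-f-\mathrm e_3(\bar m)+\bar m_1\bar m_2\bar m_3\bar m_4,\tag{8}$$
where a point that is not a vertex has weight zero.

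To see this, add the hyperplane $\omega=p/q$ to those through the point. The result is the cone over four families of parallel planes in $\mathbb R^3$, of sizes $m_i$. Three planes from different families meet in one point. Exactly $f$ points lie on four planes, and each of them accounts for four triples and has weight three. So the cone has weight $\mathrm e_3(m)-f$.

The restriction to $\omega=p/q$ has one plane for each positive $m_i$. Its weight is 3 for four planes, 1 for three planes and 0 otherwise. This equals $\mathrm e_3(\bar m)-\prod_i\bar m_i$. Subtracting gives (8).

Let $\mathcal T(p,q)$ be the sum of (8) over $e,s,t$. Put
$$P=p/N_1,\quad Q=q/N_2,\quad M=\max\{P,Q\},\quad M'=\min\{P,Q\}.$$
If $M\ge2$, then all $m_i\le1$, and $\mathbf g_1+\mathbf g_4-\mathbf g_2-\mathbf g_3$ is a multiple of $(p,q)$ too short to be nonzero. So $\mathcal T=0$. If $M<2$, use $m_i\le1+1/M$ and $\sum_em_i=N_1N_2$ to get
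$$\mathcal T(p,q)\le4pqN_1N_2(1+1/M)^2\le36N_1^2N_2^2.\tag{9}$$

**Averaging over the vertices.** Let $(P,Q)$ tend to a point with positive coordinates, so that $p,q\to\infty$. Parametrize the line $qj-pk=e$ by $x=k/q$. Its integer points form a coset $\phi(e)+\mathbb Z$, and $\phi$ is additive modulo 1. Such a point lies in the grid exactly when
$$x\in I(z)=(0,1/Q]\cap(-z,1/P-z],\qquad z=e/(pq).$$
The values of $z$ for the four lines in (7) differ by at most $1/p+1/q\to0$. Their cosets satisfy $\phi_1+\phi_4=\phi_2+\phi_3$ modulo 1. Also, modulo 1:

- on any $q$ consecutive values of $e$, the map $\phi$ takes each multiple of $1/q$ once;
- $\phi(s)$ runs through the nonzero multiples of $1/q$;
- $\phi(t)+t/(pq)$, which equals $j/p$ with $qj\equiv t\pmod p$, runs through the nonzero multiples of $1/p$.

Hence $(z,\phi_1,\phi_2,\phi_3)$ equidistributes in $\mathbb R\times(\mathbb R/\mathbb Z)^3$, with asymptotically $(pq)^2$ points per unit volume. The quantity (8) is bounded and vanishes outside a bounded range of $z$. It is locally constant unless a coset meets an endpoint of its interval. Therefore
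$$\mathcal T(p,q)=(pq)^2\Big(\int\beta(|I(z)|)\,dz+o(1)\Big),$$
where $\beta(\ell)$ is the mean of (8) for an interval $I$ of length $\ell$ and independent uniform $\phi_1,\phi_2,\phi_3$.

Any three of the four cosets are independent. So $\mathrm e_3(m)$ has mean $4\ell^3$, and $\mathrm e_3(\bar m)$ has mean $4\min\{\ell,1\}^3$. The mean of $f$ is the volume of $\{x\in I^3:x_2+x_3-x_1\in I\}$, which is $\frac23\ell^3$. For $\ell\ge1$, the product $\prod_i\bar m_i$ equals one. For $\ell<1$, its mean is the same volume with the target $I$ replaced by $I+\mathbb Z$, namely $\frac23\ell^3+\frac13(2\ell-1)_+^3$. Thus
$$\beta(\ell)=\begin{cases}\frac13(2\ell-1)_+^3,&\ell\le1,\\[2pt] \frac{10}3\ell^3-3,&\ell\ge1,\end{cases}\qquad\quad \int_0^\infty\frac{\beta(\ell)}{\ell^6}\,d\ell=\frac1{10}+\frac53-\frac35=\frac76 .$$

The graph of $|I(z)|$ is a trapezoid with height $1/M$, top of length $1/M'-1/M$ and sides of slope $\pm1$. With $\bar\beta(\ell)=\int_0^\ell\beta$, we obtain
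$$\frac{\mathcal T(p,q)}{N_1^2N_2^2}=MM'(M-M')\,\beta(1/M)+2M^2M'^2\,\bar\beta(1/M)+o(1),$$
uniformly on compact subsets of $\{P,Q>0\}$. The integral of the main term over the quadrant is
$$2\int_0^\infty\Big(\frac{M^4}6\beta(1/M)+\frac{2M^5}3\bar\beta(1/M)\Big)dM=\Big(\frac13+\frac29\Big)\cdot\frac76=\frac{35}{54}.$$
Here we substituted $\ell=1/M$ and integrated the second term by parts. Coprime pairs have density $6/\pi^2$, and (9) controls the pairs near the axes. So the vertices have total weight $\big(\frac6{\pi^2}\cdot\frac{35}{54}+o(1)\big)N_1^3N_2^3$. ∎

## Appendix B; Proof of Proposition 2

Measure time in slots. Rounding every $A_j$ up to an integer changes no $Z_k^c$. It produces the stationary renewal process on $\mathbb Z$ with gaps $\mathrm{NB}(\kappa_1,q_1)$, which is ergodic.

By Kakutani's random ergodic theorem [15], an ergodic process on $\mathbb Z$, viewed from an independent random walk whose steps generate $\mathbb Z$, remains ergodic jointly with the steps. Hence $(Y_k)_{k\ge1}$ is ergodic. Since $H(Y_1)<\infty$, the Shannon–McMillan–Breiman theorem for countable alphabets [16] proves the proposition for the stationary model.

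Two renewal processes on $\mathbb Z$ with the same aperiodic gap law of finite mean can be coupled to coincide after a finite time [17]. Couple the two versions of Tx 1 in this way, and use the same bursts of Tx 2 in both models. The difference of the two infinite state arrays is then eventually constant, so it takes countably many values.

For each $\zeta'>0$, some finite set $D$ of these values has probability at least $1-\zeta'$. Thus $M_N(\zeta+\zeta')$ for either model is at most $|D|$ times $M_N(\zeta)$ for the other. Since $D$ does not depend on $N$, the claim follows. ∎

## Appendix C; Proof of Proposition 3

Let $h^0$ be the entropy rate of $(Z_k-Z_{k-1})$. By translation invariance of $\{A_j\}$, the sequence $(Z_k^c-Z_0^c)_{k\ge1}$ has the law of $(Z_k)_{k\ge1}$. Hence
$$h^0\le h\le4h^0 .$$
The quantity $O_L(w)$ is the sum of $\min\{\gamma,2w\}$ over the gaps $\gamma$ between the points $k\omega$, $0\le k<L$, on the circle. So
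$$O_L(rw)\le rO_L(w)\qquad(r\ge1).\tag{10}$$

**Lemma 1.** *For each $L\ge1$ there is a variable $R_L$, independent of $U$, with $\mathbb ER_L^2\le Cw_L^2$ and*
$$|X_k^c-U-c-k\omega|\le R_L\qquad(0\le k\le L).$$

*Proof.* Let $\Psi(0)=0$, and let $\Psi$ have slope $a_j$ on $[j,j+1]$. Put $\psi(x)=\Psi(x)-x$. Then
$$\Psi(X_k^c)=\Psi(U)+B_k+c.\tag{11}$$
All slopes are at least $1/K$. Comparing (11) with $\Psi(U+c+k\omega)$ shows that we may take
$$R_L=K\Big(\max_{0\le k\le L}|B_k-k\omega|+2\max_{|x|\le1+K+L\omega}|\psi(x)|\Big).$$
The moment bound follows from Doob's inequality and $\mathbb E(a_0-1)^2=\mathbb E[a(a-1)^2]\le C\sigma^2$. ∎

**Upper bound on $h^0$.** Let $N$ be a power of two. We describe $Z_0,\dots,Z_{N-1}$ by descending the tree of dyadic blocks. Give the block $I=\{s,\dots,s+L-1\}$ the label $(y,r)$, where
$$y=\lfloor X_s/w_L\rfloor,\qquad r=1+\Big\lceil\max_{k\in I}|X_k-X_s-(k-s)\omega|/w_L\Big\rceil .$$
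Then $|X_k-w_Ly-(k-s)\omega|\le rw_L$ on $I$. Call $I$ *open* if $\|w_Ly+(k-s)\omega\|\le rw_L$ for some $k\in I$. The label tells whether $I$ is open. If it is not, the label determines $Z_k$ on $I$.

Send the label of the root. Its entropy is bounded as $N\to\infty$. Whenever a block whose label has been sent is open, send the labels of its two halves. Given the parent's label, each half has at most $5r$ possible first coordinates and $3r$ possible second coordinates. So $9r$ bits suffice. For an open block of length one, one more bit gives $Z_s$.

If $I$ is open, then $\|X_s+(k-s)\omega\|\le2rw_L$ for some $k\in I$. The law of $(\{X_s\},r)$ does not depend on $s$. For $s=0$ we have $r\le\bar r=2+R_L/w_L$, and $\bar r$ is independent of $X_0$. By (10), the expected cost of $I$ is at most
$$9\,\mathbb E\big[\bar r\,O_L(2\bar rw_L)\big]\le18\rho(L)\,\mathbb E\bar r^2\le C\rho(L).$$
Therefore $h^0\le C\sum_L\rho(L)/L$, where $L$ runs over the powers of two.

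Fix $q$ and put $\delta=\|q\omega\|$. Splitting the indices $k<L$ into residue classes modulo $q$ gives $\rho(L)\le2qw_L+L\delta$. Also $\rho(L)\le\min\{1,2Lw_L\}$. Hence
$$\frac{\rho(L)}L\le2\sigma\min\Big\{\sqrt L,\frac q{\sqrt L}\Big\}+\min\Big\{\frac1L,\ 2\sigma\sqrt L,\ \delta\Big\}.$$
The first term sums to at most $C\sigma\sqrt q$. For $\delta>0$, the second sums to at most $C\delta$ over $L\le\delta^2/\sigma^2$ and over $L\ge1/\delta$. At most $C\log(2+\varepsilon/\delta)$ powers of two lie in between, and each contributes at most $\delta$. So $h^0\le CF(\omega,\sigma)$.

**Lower bound on $h^0$.** Resample $(b_k)_{k\ge0}$ independently, and mark the resulting variables by primes. Let
$$\pi_L=\mathbb P(Z_k=Z_k'\text{ for all }1\le k\le L).$$
The variables that were not resampled generate a $\sigma$-field $\mathcal G$, which determines $(Z_k)_{k\le0}$. Shannon entropy is at least collision entropy. With Jensen's inequality, this gives
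$$Lh^0\ge H(Z_1,\dots,Z_L\mid\mathcal G)\ge-\log\pi_L.\tag{12}$$

**Lemma 2.** *For all $L\ge1$, we have $1-\pi_L\ge c_0\rho(L)$.*

*Proof.* Write $w=w_L$. For $L/2\le k\le L$, the variable $\Delta=B_k-B_k'$ has $\mathbb E\Delta^2\ge w^2/K$ and $\mathbb E\Delta^4\le Cw^4$. An interval of length $x\le1/K$ contains a point of $\{A_j\}$ with probability $x$. So the Paley–Zygmund inequality gives
$$\mathbb P(Z_k\ne Z_k')\ge\mathbb E\min\{|\Delta|,1/K\}\ge c_0\min\{w,1\}.$$
This settles the case $w\ge1$.

For $w<1$, choose a maximal set $\mathcal K$ of integers in $[L/2,L]$ whose points $k\omega$ are pairwise at least $w$ apart on the circle. Two translates of $[L/2,L]\cap\mathbb Z$ cover $\{0,\dots,L-1\}$, so maximality gives $\rho(L)\le8w|\mathcal K|$. Let $\Xi$ count the $k\in\mathcal K$ with $Z_k\ne Z_k'$. Then $\mathbb E\,\Xi\ge c_0w|\mathcal K|$.

Put $R=\max\{R_L,R_L'\}$. Each $k$ counted by $\Xi$ has $\|U+k\omega\|\le R$. The number of such $k\in\mathcal K$ is at most $1+2R/w$, and its mean given $R$ is at most $2R|\mathcal K|$. Hence $\mathbb E\,\Xi^2\le Cw|\mathcal K|$, and
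$$\mathbb P(\Xi>0)\ge(\mathbb E\,\Xi)^2/\mathbb E\,\Xi^2\ge c_0w|\mathcal K|.\qquad∎$$

Let $G=\min_q(\sigma\sqrt q+\|q\omega\|)$. Let $L$ be the least positive integer with $\min_{1\le q\le L}\|q\omega\|\le w_L$. Then $G\le2w_L$. By minimality, the points $k\omega$, $0\le k<L$, are at least $w_L/2$ apart, so $\rho(L)\ge Lw_L/2$. Lemma 2 and (12) give
$$h^0\ge c_0G.\tag{13}$$

It remains to recover the logarithm in (4). Let $q$ attain $G$, and put $\delta=\|q\omega\|$ and $y=\sigma^2/\delta^3$. Let $y_0$ be a large constant depending on $K$. If $\delta=0$, or $y<y_0$, or $\sigma\sqrt q>\delta\log y$, then $F\le CG$ and (13) suffices. The next lemma covers the remaining case.

**Lemma 3.** *If $\delta>0$, $y\ge y_0$ and $\sigma\sqrt q\le\delta\log y$, then $\pi_L\le Cy^{-1/10}$ for $L=\lceil5/\delta\rceil$.*

*Proof.* Put $M=y^{1/10}$ and $s=\sigma/\sqrt\delta=M^5\delta$. The hypotheses give
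$$qs\le y^{-1/2}\log^2y\le M^{-4},\qquad\text{and so}\qquad q\delta\le M^{-9}.$$
Write $q\omega=p+\eta\delta$ with $\eta=\pm1$. Then $1\le p\le Cq$, and $\gcd(p,q)=1$ because $q$ attains $G$.

We first find $k_0\in[1/\delta,4/\delta]$, depending only on $U$, with $\|U+k_0\omega\|\le\delta$. Let $k_1=\lceil1/\delta\rceil$. Choose $0\le i<q$ such that $U+k_1\omega+ip/q\equiv-\eta\gamma\pmod1$ with $0\le\gamma<1/q$. Then $k_0=k_1+i+q\lfloor\gamma/\delta\rfloor$ works.

Let $j_0$ be the integer nearest to $U+k_0\omega$. Put $m_0=\lceil M^6\rceil$ and
$$D_m=B_{k_0+mq}-A_{j_0+mp}\qquad(|m|\le m_0).$$
Since $m_0q\le1/(2\delta)$, the indices of $B$ lie in $[1/(2\delta),L]$, and those of $A$ are positive.

Condition on $U$. Then $\mathbb ED_0^2\le Cs^2$. The increments of $D_m$ are independent, with mean $\eta\delta$ and variance at most $Cq\sigma^2$. Each of the following events fails with probability at most $C/M$.

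- $|D_0|,|D_0'|\le Ms$. This follows from Chebyshev's inequality.
- $|D_0-D_0'|\ge s/M$. The difference is $B_{k_0}-B'_{k_0}$, whose variance is at least $s^2/K$. The Berry–Esseen theorem bounds the failure probability by $C/M+C/\sqrt{k_0}$.
- $|D_m-D_0-m\eta\delta|\le s/(4M)$ for all $|m|\le m_0$, and likewise for $D'$. Kolmogorov's inequality bounds the failure probability by $Cm_0q\sigma^2M^2/s^2\le CM^8q\delta$.

When all three hold, choose $|m|\le m_0$ with $|m\eta\delta+(D_0+D_0')/2|\le\delta$. Then $D_m$ and $-D_m'$ are both within $\delta+s/(4M)<s/(2M)$ of $(D_0-D_0')/2$. So $D_m$ and $D_m'$ have opposite signs, which means $Z_{k_0+mq}\ne Z'_{k_0+mq}$. ∎

In the case of Lemma 3, (12) gives $h^0\ge c_0\delta\log y$, while $F\le2\delta\log y$. This proves $h\asymp F$.

**The periodic state.** If $S_N\ne S_N^\circ$, then $\|U+c+k\omega\|\le R_N$ for some $c$ and some $1\le k\le N$. By Lemma 1 and (10), this has probability at most $4\,\mathbb EO_N(R_N)\le C\rho(N)$. Conversely, $S_N^\circ$ is unchanged by resampling, so $1-\pi_N\le2\,\mathbb P(S_N\ne S_N^\circ)$. Lemma 2 completes the proof. ∎

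## Appendix D; Proof of Corollary 1

By (3), the lattices $\Lambda_{\omega,\sigma}$ and $\Lambda_{\omega^*,\sigma}$ differ by a shear $(t,x)\mapsto(t,x+O(\varepsilon)t)$. By (5), the vectors attaining $g$ have $|t|\le9$. The function $x\log(2+1/x)$ is increasing and subadditive, and it is $O(\sqrt x)$ on bounded intervals. So the shear changes $g$ by a bounded factor, and
$$h=\Theta\big(F(\omega^*,\sigma)\big)=\Theta\big(\varepsilon\,g(\Lambda_{\omega^*,\sigma})\big).$$
Consecutive values of $n$ give values of $\sigma$ whose ratio tends to one. We may therefore treat $\sigma$ as a continuous parameter.

Part 1 follows from $\sigma\le F\le3\varepsilon$. If $\omega^*=p/q$, then $F\le\sigma\sqrt q$. If $\omega^*$ is badly approximable, then $|tx|$ is bounded below on lattice vectors with $t\ne0$, and hence so is $g$.

Let $\omega^*$ be irrational. Suppose that for all small $\sigma$ the lattice has a nonzero vector of length below one. A lattice of covolume one cannot contain two independent such vectors. So the corresponding primitive pair $\pm(j,k)$ is unique and locally constant in $\sigma$, hence constant. But $|j-k\omega^*|/\varepsilon\to\infty$, a contradiction. Thus $g\ge1$ for arbitrarily small $\sigma$.

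If in addition $q\|q\omega^*\|\to0$ along a sequence, take $\varepsilon=\sqrt{\|q\omega^*\|/q}$. Then $g\to0$ along that sequence. This proves parts 2, 3 and 4.

By the Borel–Cantelli lemma, almost every $\omega^*$ satisfies $\inf_qq^{1+\beta}\|q\omega^*\|>0$ for every $\beta>0$. Splitting the minimum (4) at $q=\sigma^{-2/(3+2\beta)}$ bounds $F$ below by a constant times $\sigma^{(2+2\beta)/(3+2\beta)}$. This proves part 5. ∎

## Appendix E; Proof of Proposition 4

We use the following continuity bound. Let $S,S'$ be discrete variables that differ with probability $\pi$. Suppose that, given a $\sigma$-field $\mathcal F$, each has a prefix-free description whose length has second moment at most $B^2$. Then
$$|H(S\mid\mathcal F)-H(S'\mid\mathcal F)|\le H_{\mathrm b}(\pi)+B\sqrt\pi,\tag{14}$$
where $H_{\mathrm b}$ is the binary entropy function. Indeed, given one variable, we can say whether the other differs and describe it only if it does.

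Below, $C'$ may also depend on a compact subset of $\mathcal X$. On such a subset, a $T\times2r$ rectangle with $T,r\ge1$ contains at most $C'Tr$ points of the four lattice translates.

**Step 1: $E_T(\mathbf x)$ is continuous in $(T,\mathbf x)$.** Describe $\Sigma_T$ by sending $r=1+\lceil\max_{[0,T]}|W|\rceil$ in unary, followed by one bit for each point in $(0,T]\times[-r,r]$. The second moment of the length is locally bounded in $(T,\mathbf x)$.

Along a convergent sequence, choose convergent bases. Use them to index the lattices by $\mathbb Z^2$ and to generate $V$ from one uniform point of $[0,1)^2$. Almost surely, no point of the limiting configuration lies on the graph of $W$ or on the lines $t=0$, $t=T$, $x=0$. So $\Sigma_T$ eventually equals its value at the limit, and (14) applies.

In Steps 2 to 4, take a sequence of models with $\sigma\to0$ and $\mathbf x_\sigma\to\mathbf x$. Fix $T\ge2$ and put $L=\lfloor T/\varepsilon\rfloor$.

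**Step 2: two block entropies.** Let $J=\lceil K^2\rceil$. Let $\mathcal F$ be generated by $U$, $(a_j)_{j\le J}$ and $(b_k)_{k<0}$. Put $\hat U_k=\lfloor\{X_k\}/\varepsilon\rfloor$. We claim that
$$H(S_L\mid\mathcal F)\le Lh\le H(S_L\mid\hat U_0)+C\log T.\tag{15}$$
Since $A_{J+1}>K$, the field $\mathcal F$ determines $(Y_k)_{k\le0}$. This gives the left inequality.

The chain rule and stationarity give $Lh\le H(S_L,\hat U_L\mid\hat U_0)$. By Lemma 1, $\hat U_L$ differs from $\hat U_0+\lfloor(L\omega-Z_L)/\varepsilon\rfloor$ by an integer of size at most $3+R_L/\varepsilon$. This integer has second moment at most $CT$, so its entropy is at most $C\log T$. This gives the right inequality.

**Step 3: coupling with Brownian motion.** The process
$$\Gamma(t)=\frac1\varepsilon\Big(\sum_{0\le k<t/\varepsilon}(b_k-\omega)-\sum_{J<j<\omega t/\varepsilon}(a_j-1)\Big)$$
is independent of $\mathcal F$. Its variance tends to $t$, because $\sigma^2=\varepsilon^3$. The fourth moments of its summands on $[0,T]$ add up to at most $CT\varepsilon$. By the invariance principle, $\Gamma$ converges to standard Brownian motion. We may therefore construct $W$, independent of $\mathcal F$, with $\sup_{[0,T]}|\Gamma-W|\to0$ in probability.

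Equation (11) reads
$$X_k^c-U-c-k\omega=B_k-k\omega+\psi(U)-\psi(X_k^c).$$
With probability tending to one, $|X_k^c-k\omega|\le K+2$ for all $0\le k\le L$. The right side then differs from $\varepsilon\Gamma(k\varepsilon)$ by at most $C\max_{|j|\le CL}|a_j-1|$. By the moment bounds, this maximum is $O(\sigma L^{1/4})=o(\varepsilon)$ in probability.

Let $U'$ be uniform on $[0,1)$ and independent of everything else. Let $\tilde S$ be the array
$$\tilde Z_k^c=\big\lfloor U+c+k\omega+\varepsilon W((k-U')\varepsilon)\big\rfloor,\qquad1\le k\le L .$$
Each argument of the floor is uniform modulo 1. Uniformly in $k$ and $c$, it differs from $X_k^c$ by $o(\varepsilon)$ in probability. So $\mathbb P(S_L\ne\tilde S)\le8T\eta+o(1)$ for every $\eta>0$, and this probability tends to zero.

Given $\hat U_0$, both arrays have descriptions of the kind used in Step 1. Send an integer $r$ such that all the numbers being rounded lie within $r\varepsilon$ of $\varepsilon\hat U_0+c+k\omega$. Then send one comparison bit for each $(j,k,c)$ with $|j-k\omega-c-\varepsilon\hat U_0|\le r\varepsilon$. There are at most $C'Tr$ such triples, and we can take $\mathbb Er^2\le CT$. By (14),
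$$H(S_L\mid\mathcal F)=H(\tilde S\mid U,U')+o(1),\qquad H(S_L\mid\hat U_0)=H(\tilde S\mid\hat U_0,U')+o(1).\tag{16}$$

**Step 4: identifying the two entropies.** The point $V=-(\varepsilon U',U/\varepsilon)$ is uniform on a fundamental domain of $\Lambda_{\omega,\sigma}$. We have $\tilde Z_k^{c_i}\ge j$ exactly when $W(t)\ge x$ at the point
$$(t,x)=\big(k\varepsilon,(j-k\omega)/\varepsilon\big)+z_i+V.$$
Hence, by Step 1,
$$H(\tilde S\mid U,U')=E_{L\varepsilon}(\mathbf x_\sigma)\to E_T(\mathbf x).$$

The two entropies of $\tilde S$ in (16) differ by $I(\tilde S;U\mid\hat U_0,U')$, which we now bound. Given $\hat U_0$ and $U'$, the entries of $\tilde S$ with $t\le1$ have entropy at most $C'$, by the description in Step 3. The other entries are functions of $U/\varepsilon+W(1)$, of $U'$, and of the increments of $W$ after time one. Given $\hat U_0$, the variable $U/\varepsilon$ lies in a unit interval. So the Gaussian channel bound shows that these entries carry at most half a bit about $U$. The mutual information is therefore at most $C'$.

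Together with (15) and (16), this gives
$$\frac{E_T(\mathbf x)}T\le\liminf\frac h\varepsilon\le\limsup\frac h\varepsilon\le\frac{E_T(\mathbf x)+C'\log T}T.\tag{17}$$

**Step 5: the function $\mathsf H$.** Every $\mathbf x\in\mathcal X$ is the limit of such a sequence. To see this, choose primitive vectors of $\Lambda$ whose lengths tend to infinity and whose directions tend to the vertical. Rotate the configuration so that the chosen vector becomes $(0,1/\varepsilon)$. The rotated lattice is $\Lambda_{\omega,\sigma}$ for some $\omega\in[1,2)$. Modulo this lattice, each rotated $z_i$ is within $\varepsilon$ of a point $(0,-c_i/\varepsilon)$ with $0\le c_i<1$. Take $a=1$, and $b=\omega\pm\sigma$ with equal probabilities. These models satisfy the Assumption with $K=2$.

Letting $T\to\infty$ in (17) shows that $\mathsf H(\mathbf x)$ exists. It also shows that $h/\varepsilon\to\mathsf H(\mathbf x)$ along every sequence considered in Steps 2 to 4. By (17) again, $E_T/T\to\mathsf H$ uniformly on compact sets, so $\mathsf H$ is continuous by Step 1. Proposition 3 with $K=2$, equation (5) and the continuity of $g$ show that $\mathsf H/g$ lies between positive absolute constants.

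Finally, suppose (6) fails. Then $|h/\varepsilon-\mathsf H(\mathbf x_\sigma)|$ stays bounded away from zero along some sequence of models with $\sigma\to0$. By Mahler's compactness criterion, there is a subsequence along which either $\mathbf x_\sigma$ converges or the shortest vector of $\Lambda_{\omega,\sigma}$ tends to zero. In the first case, $h/\varepsilon$ and $\mathsf H(\mathbf x_\sigma)$ have the same limit. In the second, both are at most $Cg(\Lambda_{\omega,\sigma})\to0$. Either case is a contradiction. ∎
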